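\documentclass[aip,amsmath,amssymb,reprint]{revtex4-1}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Linear analog networks of bounded fan-in need order $n\log^2 n$ noisy neurons for a Fourier transform}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask how far uncorrelated noise can be suppressed in analog networks that must mix many signals.
The neurons are linear, have at most $d$ incoming connections each, and carry independent multiplicative noise of relative amplitude $0<\sigma\le 1/12$.
For fixed $d$ and $\sigma$, we prove that every acyclic network computing the Fourier or Hadamard transform of $n$ uncorrelated inputs with signal-to-noise ratio $S\ge2$ has $\Omega(S^2n\log^2 n)$ neurons.
Depth, skip connections, fan-out and weights are unrestricted.
For the Hadamard transform this order is attained, provided no other noise is present and $\sigma S$ is below a constant depending on $d$.
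The best prefactor is then $\sigma^{2(d-1)}$, up to a factor $\ln^2(1/\sigma)$ and constants depending on $d$.
With non-negative weights and the $0/1$ Hadamard mask as target, the prefactor is of order $\sigma^2/\log^2 d$ instead, and plain duplication and averaging attains it.
A discrete-time recurrent network needs $\Omega(\sigma^2S^2n\log_d n)$ neurons, however long it runs.
\end{abstract}

\maketitle

\begin{quotation}
The usual remedy for local noise in analog hardware is to duplicate neurons and average their outputs.
One may hope that a better wiring diagram would make most of the duplicates unnecessary, since a linear network can measure the error of a neuron and subtract it further downstream.
We settle what such wiring achieves for a basic task, the Hadamard transform of many signals by sparsely connected linear neurons.
Error cancellation lowers the prefactor of the cost by a power of the noise amplitude, which we identify.
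It cannot change how the cost grows with the number of signals.
\end{quotation}

\section{\label{sec:intro}Introduction}

In an analog neural network every neuron is a physical device, and its fluctuations travel along the same connections as the signal.
Semenova \emph{et al.}\cite{Sem19} analysed this process for linear neurons with positive weights, one input and one output.
They found that averaging largely removes uncorrelated noise, and that thinning the hidden connections to 1\% hardly changes the signal-to-noise ratio (SNR).
They also proposed duplicating neurons as a mitigation strategy.
Later work covered nonlinear and trained networks,\cite{Sem22a,Mak26} and introduced pooling as well as ghost neurons, which subtract correlated additive noise.\cite{Sem22b}
These studies evaluate particular designs. They leave open how much better the best design could be.

Limits valid for all designs are known for noisy Boolean gates.
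There, redundancy by a logarithmic factor always suffices,\cite{vN56,Pip85} and it is necessary for parity.\cite{PST91}
Information contraction also bounds the size of layered networks of noisy binary neurons.\cite{Zhou21}

For linear circuits the classical test case is the $n$-point Fourier transform.
Morgenstern\cite{Mor73} proved that its unnormalized version needs $\Omega(n\log n)$ gates if the weights are bounded.
Ailon used a matrix entropy to obtain $\Omega(n\log n)$ for in-place rotations,\cite{Ail13} and $\Omega(R^{-1}n\log n)$ when all intermediate maps have condition number at most $R$.\cite{Ail14a}
He also showed that faster in-place algorithms must overflow or underflow, and asked for an extension beyond the in-place model.\cite{Ail14b}
Recent preprints construct exact Fourier circuits of size $o(n\log n)$ with unrestricted weights.\cite{OAI26}

Here we show that, at bounded fan-in, the noise model of Ref.~\onlinecite{Sem19} by itself forces $\Omega(n\log^2n)$ neurons.
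We assume nothing about weights, condition numbers, memory or depth, and we know of no earlier bound of this order for such circuits.
We then treat recurrent networks and growing fan-in, and finally construct networks that match the lower bounds.
The proof builds on Ailon's idea of following an entropy through the circuit, and on the quasi-linear map of Kalton and Peck.\cite{KP79}
The new step is to bound the entropy that a neuron creates by the noise that it injects, whatever its weights are.

\section{\label{sec:model}Networks of noisy linear neurons}

A network has $n$ noiseless input nodes $y_j=u_j$, $1\le j\le n$, followed by $M$ neurons $v=n+1,\dots,n+M$.
The neurons are numbered layer by layer, and $\ell(v)$ is the layer of $v$.
A neuron may read the inputs and the neurons of \emph{any} earlier layer. Its internal state is
\begin{equation}
x_v=\sum_{p<v}W_{vp}\,y_p+b_v ,
\end{equation}
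with arbitrary real weights and biases.
The network has \emph{fan-in} $d\ge2$ if each neuron has at most $d$ non-zero weights.
It is \emph{unipolar} if all weights are non-negative, as in Ref.~\onlinecite{Sem19}; biases and signals may still have either sign.
The output $\mathbf y$ consists of the values of $n$ designated neurons.

\subsection{Noise sources}

We use the four noise classes of Ref.~\onlinecite{Sem19}:
\begin{align}
y_v={}&x_v\,(1+\sigma\xi_v)\Big(1+\sqrt{2D^C_M}\,\xi^{C}_{M,\ell(v)}\Big)\nonumber\\
&+\sqrt{2D^U_A}\,\xi^U_{A,v}+\sqrt{2D^C_A}\,\xi^C_{A,\ell(v)} .
\end{align}
All $\xi$ are independent standard Gaussian variables, and $\sigma=\sqrt{2D^U_M}$ is the amplitude of the uncorrelated multiplicative noise.
Throughout the paper,
\begin{equation}
0<\sigma\le\frac1{12},\qquad s=\frac{\sigma}{\sqrt{1+\sigma^2}} .
\end{equation}
The intensity $D^U_M=10^{-3}$ used in Ref.~\onlinecite{Sem19} gives $\sigma\approx0.045$.
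The other three intensities are arbitrary in our lower bounds and zero in our constructions.

\subsection{Signal-to-noise ratio for many channels}

We write $\|\cdot\|$ for the Euclidean norm of a vector, the Frobenius norm of a matrix and the root mean square of a random variable.
The operator norm is $\|\cdot\|_{\rm op}$, and $\langle X,Y\rangle=\sum_{ij}X_{ij}Y_{ij}$.

The inputs are uncorrelated, have unit variance and are independent of the noise.
A network \emph{computes} an $n\times n$ matrix $F$ \emph{with SNR} $S$ if
\begin{equation}\label{eq:snr}
\sum_{i=1}^n{\rm Var}\big[(\mathbf y-Fu)_i\big]\le\frac{\|F\|^2}{S^2},
\end{equation}
where the variance is taken over inputs and noise.
Constant offsets are thus ignored, and the mean response need not equal $F$ exactly.
The noise of the output neurons alone restricts $S$ to at most $1/s$.

We call $F\ne0$ \emph{Fourier-like} if some orthogonal matrix $Q$ satisfies
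\begin{equation}\label{eq:flat}
|Q_{ij}|\le\sqrt{2/n},\qquad \langle Q,F\rangle\ge\sqrt{n/2}\;\|F\| .
\end{equation}
Taking $Q=F$ covers the discrete cosine transform and the discrete Fourier transform of $n/2$ complex numbers, written in real form.
For $n$ a power of two it also covers the Hadamard matrix $H_{ij}=(-1)^{i\cdot j}/\sqrt n$, indexed by bit strings.

A non-negative example is the \emph{Hadamard mask} $H^+$, obtained by setting the negative entries of $H$ to zero.
It satisfies Eq.~(\ref{eq:flat}) with $Q=H$, because $\langle H,H^+\rangle=\|H^+\|^2=(n+1)/2$.

\section{\label{sec:fnn}Limits in feed-forward networks}

\subsection{Separating the noise sources}

Only one of the four noise classes is needed for the lower bounds.

\begin{lemma}\label{lem:reduce}
The left side of Eq.~(\ref{eq:snr}) does not increase if we centre the inputs, remove the biases and set $D^C_M=D^U_A=D^C_A=0$.
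\end{lemma}

The proof is in Appendix~\ref{app:fnn}. From now on we work with this reduced network, in which
\begin{equation}
y_v=x_v+\eta_v,\qquad \eta_v=\sigma\xi_vx_v,\qquad\|\eta_v\|=\sigma\|x_v\| .
\end{equation}
Since $\xi_v$ has mean zero and is independent of all earlier nodes, the variables $u_j$ and $\eta_v$ are pairwise orthogonal.

Each node has a \emph{signal vector} in $\mathbb R^n$.
For input $j$ it is the $j$th unit vector $a_j$, and for a neuron it is $a_v=\sum_pW_{vp}a_p$.
The orthogonal projection of $x_v$ or $y_v$ onto the span of the inputs is $a_v\cdot u$.
The remainder $\nu_v=y_v-a_v\cdot u$ vanishes at the inputs and obeys
\begin{equation}\label{eq:noiserec}
\nu_v=\sum_pW_{vp}\nu_p+\eta_v .
\end{equation}
Solving this recursion gives $\mathbf y=Au+\sum_vB_v\eta_v$.
The rows of $A$ are the signal vectors of the outputs.
The $i$th entry of $B_v\in\mathbb R^n$ is the sum, over all paths from $v$ to output $i$, of the product of the weights.
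Equation~(\ref{eq:snr}) now reads
\begin{equation}\label{eq:budget}
\|A-F\|^2+V\le\frac{\|F\|^2}{S^2},\quad V=\sum_v\|B_v\|^2\|\eta_v\|^2 .
\end{equation}
For $S\ge2$ and Fourier-like $F$, the bound $\|A-F\|\le\|F\|/2$ and Eq.~(\ref{eq:flat}) imply
\begin{equation}\label{eq:close}
\langle Q,A\rangle\ge\tfrac15\sqrt n\,\|F\|,\qquad\|A\|\le\tfrac32\|F\| .
\end{equation}

\subsection{Minimal number of neurons}

If connections only join consecutive layers, a cost of $n\log^2n$ is to be expected.
The transform needs about $\log n$ layers, each adds noise, and so each must be duplicated about $\log n$ times.

Skip connections invalidate this reasoning.
A second neuron can compute $x_v-y_v=-\eta_v$, and adding its output wherever $y_v$ is used makes $B_v=0$.
The noise of $v$ then never reaches the output, and the correction can itself be corrected.
The cost nevertheless keeps the same order.

\begin{theorem}\label{thm:main}
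There are absolute constants $c>0$ and $n_0$ with the following property.
Let $n\ge n_0$, and let a network of fan-in $d$ compute a Fourier-like matrix with SNR $S\ge2$. Then
\begin{equation}\label{eq:signed}
M\ge c\,\frac{s^{2(d-1)}}{\ln^2(1/\sigma)}\,S^2\,n\ln^2n .
\end{equation}
If the network is unipolar, then
\begin{equation}\label{eq:unipolar}
M\ge c\,\sigma^2S^2\,n\,(\log_dn)^2 .
\end{equation}
\end{theorem}

We give the central argument here and the remaining estimates in Appendix~\ref{app:fnn}.
The Kalton--Peck map\cite{KP79} on $\mathbb R^n$ is
\begin{equation}
\Psi(a)_j=a_j\ln\frac{\|a\|}{|a_j|},
\end{equation}
where $a_j$ is the $j$th entry of $a$ and zero entries are mapped to zero.
It satisfies $\Psi(\lambda a)=\lambda\Psi(a)$ for real $\lambda$.
It vanishes on the signal vectors of the inputs, and it multiplies a row of $H$ by $\frac12\ln n$.
Define the \emph{defect} $\Delta_v\in\mathbb R^n$ of a neuron by
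\begin{equation}\label{eq:defect}
\Psi(a_v)=\sum_pW_{vp}\Psi(a_p)+\Delta_v .
\end{equation}
This is the recursion (\ref{eq:noiserec}) with $\Delta_v$ in place of $\eta_v$.
Hence, with $\Psi$ applied to each row,
\begin{equation}\label{eq:transport}
\Psi(A)=\sum_vB_v\Delta_v^{\mathsf T}.
\end{equation}
A network that cancels the noise of a neuron therefore cancels its defect too.

Large weights of opposite sign might still produce a large defect in a neuron whose state, and hence whose noise, is small.
The noise of the neuron's parents prevents this, since it keeps their outputs from cancelling too precisely.

\begin{lemma}\label{lem:defect}
Every neuron with at most $d$ incoming connections satisfies $\|\Delta_v\|\le\kappa\|\eta_v\|$, where $\kappa=4s^{1-d}\ln(1/\sigma)$.
In a unipolar network one may take $\kappa=3\sigma^{-1}\ln d$.
\end{lemma}

Equation~(\ref{eq:transport}), Lemma~\ref{lem:defect} and the Cauchy--Schwarz inequality give, for every matrix $R$ with $\|R\|_{\rm op}\le1$,
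\begin{equation}\label{eq:master}
\langle R,\Psi(A)\rangle=\sum_vB_v^{\mathsf T}R\Delta_v\le\kappa\sqrt{MV}.
\end{equation}
This relation between size and noise holds for any target.
For Fourier-like targets and $\ln n\ge32$, we show in Appendix~\ref{app:fnn} that
\begin{equation}\label{eq:entropy}
\langle Q,\Psi(A)\rangle\ge\tfrac1{20}\sqrt n\,\|F\|\ln n .
\end{equation}
Since $V\le\|F\|^2/S^2$, we obtain $M\ge S^2n\ln^2n/(400\kappa^2)$, which is Theorem~\ref{thm:main}.

A complex addition or scalar multiplication takes two real neurons of fan-in two.
Measured against the noiseless $o(n\log n)$ circuits reported in Ref.~\onlinecite{OAI26}, the redundancy required by linear analog neurons is therefore not $O(\log n)$, in contrast to the Boolean case.

\section{\label{sec:rnn}Limits in recurrent networks}

A recurrent network reuses the same $I$ neurons at times $t=1,\dots,T$, starting from the zero state.
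At each time a neuron reads at most $d$ nodes, chosen among the inputs and the neuron outputs of the preceding time.
The weights may depend on $t$, so the input can be presented once, in pieces or repeatedly.
The noise is drawn afresh at each step, and the result is read from $n$ of the neurons at time $T$.

Unfolding in time gives a network as in Sec.~\ref{sec:model}, so Theorem~\ref{thm:main} bounds the product $IT$.
This leaves open whether a small network can succeed by running longer. It cannot.

\begin{theorem}\label{thm:rnn}
There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$ and every $T$, a recurrent network of fan-in $d$ that computes a Fourier-like matrix with SNR $S\ge2$ has
\begin{equation}
I\ge c\,\sigma^2S^2\,n\log_dn .
\end{equation}
\end{theorem}

The reason is that inputs read during the last $\frac13\log_dn$ steps arrive too late to be mixed.
At each of these steps the $I$ neurons must therefore already hold a fixed fraction of the signal.
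The proof is in Appendix~\ref{app:rnn}.
It allows weights of both signs, so the factor $s^{2(d-1)}$ of Eq.~(\ref{eq:signed}) has no counterpart here.

\section{\label{sec:conn}Cost of noise versus connectivity}

For the single signal of Ref.~\onlinecite{Sem19}, hidden connectivity was almost irrelevant.
For many signals it decides whether the second logarithm has to be paid, and the change occurs at a fan-in of order $\log\log n$.

\begin{theorem}\label{thm:conn}
Fix $\sigma$ and $S$ with $2\le S\le1/(2\sigma)$, and let $n\to\infty$.

(a) With fan-in $o(\log\log n)$, computing a Fourier-like matrix with SNR $S$ requires at least $n(\log n)^{2-o(1)}$ neurons.

(b) Let $n$ be a power of two, with only uncorrelated multiplicative noise present. Then $H$ can be computed with SNR $S$ by $O(n\log n\log\log n)$ neurons of fan-in $O(\log\log n)$.

(c) With unrestricted fan-in, computing a Fourier-like matrix with SNR $S$ requires $\Omega(n\log\log n)$ connections.
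\end{theorem}

Part (a) is immediate from Eq.~(\ref{eq:signed}).
Parts (b) and (c) are derived in Appendix~\ref{app:conn}.

\section{\label{sec:strat}Optimal strategies for noise mitigation}

Two strategies match the lower bounds.
The first is duplication and averaging.\cite{vN56,Sem19,Sem22b}
We run several copies of the fast Hadamard transform and average them in pairs after every stage, changing the pairing each time.

The second strategy also represents each value as a sum of $d-1$ neuron outputs, in which the later terms correct the first.
Its principle is that of Black's feed-forward amplifier\cite{Bla28} and of compensated summation.\cite{Dek71,ORO05}
We arrange it so that fan-in $d$ yields a relative error of order $\sigma^{d-1}$.

\begin{theorem}\label{thm:upper}
Let $n$ be a power of two, let $2\le d\le n$, and let only uncorrelated multiplicative noise be present.

(a) If $2\le S\le1/(6\sigma)$, then $H$ and $H^+$ can each be computed with SNR $S$ and fan-in $d$ using
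\begin{equation}
M\le C\,n\log_dn\,\big(1+\sigma^2S^2\log_dn\big)
\end{equation}
neurons, where $C$ is absolute.
Connections only join consecutive layers, and the network for $H^+$ is unipolar.

(b) There are constants $c_d,C_d>0$, depending only on $d$, such that for $2\le S\le c_d/\sigma$ the matrix $H$ can be computed with SNR $S$ and fan-in $d$ using
\begin{equation}
M\le C_d\,n\ln n\,\big(1+\sigma^{2(d-1)}S^2\ln n\big)
\end{equation}
neurons.
\end{theorem}

The constructions are in Appendix~\ref{app:upper}.
Part (a) matches Eq.~(\ref{eq:unipolar}) whenever $\sigma^2S^2\log_dn$ is bounded away from zero.
In that regime no unipolar network for $H^+$ improves on averaging by more than a constant factor.
At $S=1/(6\sigma)$, for instance, the optimal size is $\Theta(n(\log_dn)^2)$, uniformly in $d$ and $\sigma$.

For signed weights, let $M_{\min}$ be the least size needed for $H$.
Fix $d$, $\sigma$ and $S$ as in part (b). For all large powers of two $n$,
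\begin{equation}\label{eq:sandwich}
c'_d\,\frac{\sigma^{2(d-1)}}{\ln^2(1/\sigma)}\le\frac{M_{\min}}{S^2n\ln^2n}\le C'_d\,\sigma^{2(d-1)} ,
\end{equation}
with positive constants that depend only on $d$.
Each additional connection per neuron thus raises the exponent of $\sigma$ by exactly two.
In the unipolar case the exponent stays at two for every $d$.

Part (a) also matches Theorem~\ref{thm:rnn} in the same regime, since its layers can be run one after another on $O(n(1+\sigma^2S^2\log_dn))$ neurons.
For fixed $d\ge5$ this is possible for $H$ with weights that do not depend on time, if the input is presented at the first step only.

\section{\label{sec:concl}Conclusion}

Uncorrelated noise is cheap to average out when all neurons carry one signal.
When linear neurons of bounded fan-in have to perform a Fourier-like transform of $n$ signals, it forces order $n\log^2n$ neurons on every acyclic design.
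For the Hadamard transform and its mask, in the ranges of Theorem~\ref{thm:upper}, this order is attained.
Averaging is then optimal for unipolar hardware up to a constant factor, while signed weights and skip connections together improve the prefactor from $\sigma^2$ to about $\sigma^{2(d-1)}$.

The results are asymptotic and the constants are not optimized.
In particular, Eq.~(\ref{eq:signed}) exceeds the trivial bound $M\ge n$ only at sizes far beyond present hardware.
We have not closed the factor $\ln^2(1/\sigma)$ in Eq.~(\ref{eq:sandwich}), nor determined the optimal number of connections at unrestricted fan-in.
Nonlinear neurons and instantaneous feedback loops lie outside the model.

\appendix

\section{\label{app:fnn}Derivation of the feed-forward bound}

\emph{Proof of Lemma~\ref{lem:reduce}.}
Write $\mathbf y=G(u-Eu)+g$.
The matrix $G$ depends only on the multiplicative noise, and the vector $g$ only on the noise.
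Since $u-Eu$ is centred and independent of $(G,g)$, the terms $(G-F)(u-Eu)$ and $g$ are uncorrelated.
The left side of Eq.~(\ref{eq:snr}) is therefore at least $\sum_{ij}E(G_{ij}-F_{ij})^2$, with equality for a reduced network.

Each $G_{ij}$ is a sum over paths of products of weights and noise factors, and a path meets each layer at most once.
Averaging over the correlated factors thus replaces each of them by one, which gives the matrix $G$ of the reduced network.
Jensen's inequality finishes the proof. \hfill$\square$

\medskip
\emph{A two-term inequality.}
For $\alpha,\beta\ge0$ put
\begin{align}
h(\alpha,\beta)&=\alpha\ln\frac{\alpha+\beta}{\alpha}+\beta\ln\frac{\alpha+\beta}{\beta}\nonumber\\
&=\inf_{0<q<1}\Big[\alpha\ln\frac1q+\beta\ln\frac1{1-q}\Big].\label{eq:h}
\end{align}
This function is symmetric, homogeneous of degree one and non-decreasing in each argument.
We need the following form of the Kalton--Peck inequality:
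\begin{equation}\label{eq:KP}
\|\Psi(a+b)-\Psi(a)-\Psi(b)\|\le2h(\|a\|,\|b\|).
\end{equation}

To prove it, let $\varphi(z)=z\ln\|z\|$ on a normed space, with $\varphi(0)=0$.
Suppose that $z_1+z_2+z_3=0$ and that $z_3$ has the largest norm. Then
\begin{equation*}
\sum_{k=1}^3\varphi(z_k)=-z_1\ln\frac{\|z_3\|}{\|z_1\|}-z_2\ln\frac{\|z_3\|}{\|z_2\|}.
\end{equation*}
Both logarithms are non-negative and $\|z_3\|\le\|z_1\|+\|z_2\|$, so this sum has norm at most $h(\|z_1\|,\|z_2\|)$.
By monotonicity the bound holds with any two of the three norms. Hence
\begin{equation}\label{eq:phi}
\|\varphi(a+b)-\varphi(a)-\varphi(b)\|\le h(\|a\|,\|b\|).
\end{equation}

Now $\Psi(a)=\varphi(a)-(\varphi(a_j))_{j}$, where the second term applies $\varphi$ on $\mathbb R$ to each entry.
The first term contributes at most $h(\|a\|,\|b\|)$ to Eq.~(\ref{eq:KP}).
By Eq.~(\ref{eq:phi}), the second contributes a vector whose entries are bounded in absolute value by $h(|a_j|,|b_j|)$.
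By Eq.~(\ref{eq:h}) and the triangle inequality, its norm is at most $\|a\|\ln\frac1q+\|b\|\ln\frac1{1-q}$ for every $q$.
Taking the infimum proves Eq.~(\ref{eq:KP}).

\medskip
\emph{Proof of Lemma~\ref{lem:defect}.}
Let $p_1<\dots<p_m$, with $m\le d$, be the parents of $v$.
If $m\le1$ then $\Delta_v=0$, so let $m\ge2$. Put
\begin{align*}
Y_k&=W_{vp_k}y_{p_k},&X_k&=Y_1+\dots+Y_k,\\
z^k&=W_{vp_k}a_{p_k},&t^k&=z^1+\dots+z^k .
\end{align*}
Then $X_m=x_v$ and $t^m=a_v$.
Orthogonal projection onto the inputs gives $\|z^k\|\le\|Y_k\|$ and $\|t^k\|\le\|X_k\|$.

Every $y_p$ has distance at least $s\|y_p\|$ from the span of the earlier nodes.
For an input this holds by orthogonality.
For a neuron, $x_p$ lies in that span, $\eta_p$ is orthogonal to it, and $\|\eta_p\|=s\|y_p\|$.
The sine of the angle between $Y_k$ and $X_{k-1}$ is therefore at least $s$.
A sum of two vectors is at least as long as either of them times this sine, so
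\begin{equation}
\|X_k\|\ge s\|Y_k\|,\qquad\|X_k\|\ge s\|X_{k-1}\| .
\end{equation}
These inequalities also hold if one of the vectors is zero.
Iterating the second gives $\|X_k\|\le s^{k-m}\|x_v\|$.

By homogeneity of $\Psi$,
\begin{equation*}
\Delta_v=\sum_{k=2}^m\big[\Psi(t^k)-\Psi(t^{k-1})-\Psi(z^k)\big].
\end{equation*}
Apply Eq.~(\ref{eq:KP}) with $a=t^k$ and $b=-z^k$.
The $k$th term has norm at most $2h(\|X_k\|,\|X_k\|/s)$, so
\begin{equation*}
\|\Delta_v\|\le2h(1,1/s)\,\frac{s^{2-d}}{1-s}\,\|x_v\| .
\end{equation*}
For $\sigma\le1/12$ we have $h(1,1/s)\le1+\ln(1+1/s)\le\frac32\ln(1/\sigma)$ and $1/(1-s)\le12/11$.
Together with $\|x_v\|\le\|\eta_v\|/s$, this proves the first claim.

In a unipolar network all $z^k$ have non-negative entries.
Discard those that vanish, and write $z=a_v$. The $j$th entry of $\Delta_v$ equals
\begin{equation*}
\sum_kz^k_j\ln\frac{\|z\|}{\|z^k\|}-\sum_kz^k_j\ln\frac{z_j}{z^k_j}.
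\end{equation*}
The second sum is $z_j$ times the entropy of a distribution on at most $d$ points, so it lies in $[0,z_j\ln d]$.
In the first sum, $\ln t\le t/e$ gives
\begin{equation*}
0\le\ln\frac{\|z\|}{\|z^k\|}\le\ln d+\frac{\|z\|}{e\,d\,\|z^k\|}.
\end{equation*}
The vector of first sums therefore has norm at most $(\ln d+1/e)\|z\|$.
Altogether $\|\Delta_v\|\le3\|z\|\ln d$, and $\|z\|\le\|\eta_v\|/\sigma$. \hfill$\square$

\medskip
\emph{Proof of Eq.~(\ref{eq:entropy}).}
Let $a\ne0$ be a row of $A$ and $q$ the corresponding row of $Q$.
Put $\theta_j=\sqrt n\,|a_j|/\|a\|$.
Then $\sum_j\theta_j^2=n$ and $\Psi(a)_j=a_j(\frac12\ln n-\ln\theta_j)$.
Since $\theta|\ln\theta|\le(1+\theta^2)/e$,
\begin{equation*}
\Big|\sum_jq_ja_j\ln\theta_j\Big|\le\frac{\sqrt2\,\|a\|}{n}\sum_j\theta_j|\ln\theta_j|\le\frac{2\sqrt2}{e}\|a\| .
\end{equation*}
The row norms of $A$ sum to at most $\sqrt n\,\|A\|$. With Eq.~(\ref{eq:close}) we get
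\begin{align*}
\langle Q,\Psi(A)\rangle&\ge\frac{\ln n}2\langle Q,A\rangle-\frac{2\sqrt2}{e}\sqrt n\,\|A\|\\
&\ge\sqrt n\,\|F\|\,\frac{\ln n-16}{10}.
\end{align*}
For $\ln n\ge32$ this gives Eq.~(\ref{eq:entropy}) and completes the proof of Theorem~\ref{thm:main}. \hfill$\square$

\section{\label{app:rnn}Derivation of the recurrent bound}

We combine a noise estimate for a single time step, in the spirit of Mullis and Roberts,\cite{MR76} with a spectral bound for sparse matrices of the kind used in matrix rigidity.\cite{Lok01}

Unfold the network and apply Lemma~\ref{lem:reduce}.
Fix an integer $\tau\ge0$ with $d^\tau\le n^{1/3}$.
Summing over the neurons $v$ at time $T-\tau$, if there are any, put
\begin{equation*}
A_\tau=\sum_vB_va_v^{\mathsf T},\qquad V_\tau=\sum_v\|B_v\|^2\|\eta_v\|^2 .
\end{equation*}
The matrix $A_\tau$ collects the input--output paths that pass through time $T-\tau$.
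Every other path has at most $\tau$ connections, and at most $d^\tau$ such paths end at a given output.
Hence $A_\tau$ agrees with $A$ outside a set $\Gamma$ of positions, with at most $n^{1/3}$ positions in each row.

Call a column \emph{heavy} if it contains more than $\sqrt n$ positions of $\Gamma$.
There are at most $n^{5/6}$ heavy columns.
Obtain $R$ from $Q$ by setting to zero first the heavy columns and then the remaining entries in $\Gamma$. Then
\begin{equation*}
\|Q-R\|^2\le n^{5/6}+2n^{1/3}=o(n).
\end{equation*}
Zeroing columns does not increase the operator norm.
The entries removed in the second step have size at most $\sqrt{2/n}$, with at most $n^{1/3}$ in a row and $\sqrt n$ in a column.
The operator norm of a matrix is at most the geometric mean of its largest absolute row and column sums, which here gives $\sqrt2\,n^{-1/12}$.
Thus $\|R\|_{\rm op}\le2$ for large $n$.

Because $R$ vanishes on $\Gamma$, Eq.~(\ref{eq:close}) yields, for large $n$,
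\begin{align*}
\tfrac1{10}\sqrt n\,\|F\|&\le\langle R,A\rangle=\langle R,A_\tau\rangle\\
&\le2\sum_v\|B_v\|\|a_v\|\le\frac2\sigma\sqrt{IV_\tau}.
\end{align*}
There are at least $\frac13\log_dn$ admissible values of $\tau$, and $\sum_\tau V_\tau\le\|F\|^2/S^2$ by Eq.~(\ref{eq:budget}).
Therefore $I\ge\sigma^2S^2n(\log_dn)/1200$. \hfill$\square$

\section{\label{app:conn}Growing fan-in}

\emph{Proof of Theorem~\ref{thm:conn}(b).}
In all constructions, the biases of the neurons that read the inputs remove the input means.

The fast Hadamard transform is a product of $L=\log_2n$ orthogonal matrices with two non-zero entries in each row.
Represent each intermediate value as the sum of the outputs of $r$ neurons.
The next value to be formed, $X$, is then a weighted sum of at most $2r$ nodes.
Introduce $r$ new neurons, numbered locally, with states
\begin{equation}\label{eq:chain}
x_k=X-y_1-\dots-y_{k-1},\qquad1\le k\le r .
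\end{equation}
Since $x_{k+1}=x_k-y_k=-\eta_k$, we have
\begin{equation}\label{eq:chainerr}
y_1+\dots+y_r=X+\eta_r,\qquad\|\eta_k\|=\sigma^k\|X\| .
\end{equation}
The network has fan-in at most $3r-1$ and $rnL$ neurons.

Each stage multiplies the total mean square of the represented values by $1+\sigma^{2r}$.
As outputs we take the first neuron of each group in the last stage.
The mean response is $H$, and the total noise variance is $n[(1+\sigma^2)(1+\sigma^{2r})^{L-1}-1]$.
For $r=1+\lceil\ln L/(2\ln(1/\sigma))\rceil$ we have $L\sigma^{2r}\le\sigma^2$.
The variance is then at most $3\sigma^2n\le n/S^2$. \hfill$\square$

\medskip
\emph{Proof of Theorem~\ref{thm:conn}(c).}
For $a\ne0$ put $\pi_j=a_j^2/\|a\|^2$. Concavity of $\ln^2$ on $[e,\infty)$ gives
\begin{equation*}
\|\Psi(a)\|^2\le\frac{\|a\|^2}4\sum_j\pi_j\ln^2\frac e{\pi_j}\le\frac{\|a\|^2}4\ln^2(en).
\end{equation*}
By Eq.~(\ref{eq:close}), $\|\Psi(A)\|\le\|F\|\ln n$ for large $n$.

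Let the network have $Z$ connections, and put $D=1600Z/n$.
At most $n/1600$ neurons have more than $D$ parents.
Let $\Pi$ be the orthogonal projection onto the span of their vectors $B_v$, and put $R=Q-\Pi Q$.
Then $\|R\|_{\rm op}\le1$ and $\|\Pi Q\|\le\sqrt n/40$, so Eq.~(\ref{eq:entropy}) gives
\begin{equation*}
\langle R,\Psi(A)\rangle\ge\tfrac1{40}\sqrt n\,\|F\|\ln n .
\end{equation*}
The neurons with more than $D$ parents drop out of the sum in Eq.~(\ref{eq:master}), because $B_v^{\mathsf T}R=0$ for them.
At most $Z$ other neurons have $\Delta_v\ne0$, and Lemma~\ref{lem:defect} applies to each.
With $V\le\|F\|^2/4$ we obtain
\begin{equation*}
\ln n\le2\sqrt D\,s^{1-D}\ln(1/\sigma).
\end{equation*}
Hence $D\ge(1-o(1))\ln\ln n/\ln(1/s)$. \hfill$\square$

\section{\label{app:upper}Construction of the matching networks}

\emph{Stages.}
Split the $\log_2n$ index bits into $L=O(\log_dn)$ groups of at most $\lfloor\log_2d\rfloor$ bits.
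Let $U_l$ apply the normalized Hadamard transform to group $l$.
Then $H=U_L\cdots U_1$, and each row of $U_l$ has at most $d$ non-zero entries.
Every product of consecutive factors has columns of norm one.

For $H^+$, split $U_l=U_l^+-U_l^-$ into its positive and negative parts and replace it by
\begin{equation*}
\begin{pmatrix}U_l^+&U_l^-\\U_l^-&U_l^+\end{pmatrix},
\end{equation*}
keeping only the left block column for $l=1$.
In the original factorization two nodes are joined by at most one path, so no cancellation occurs.
A product of consecutive block matrices is therefore the block matrix of the corresponding product.
Its columns still have norm one, and the upper half of the final output is $H^+u$.

\medskip
\emph{Averaging.}
Take $K=2^m\ge2$ copies, indexed by $m$-bit strings and all reading the same inputs, and form $2L$ layers.
Layer $2l-1$ applies stage $l$ within each copy.
Layer $2l$ averages each node with its counterpart in the copy whose index differs in bit $l\bmod m$.
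Without noise all copies agree, and the total mean square in each layer is $Kn$.

Now let each node add a perturbation to its weighted sum.
Assume that the perturbations are orthogonal to each other and to the inputs.
The map from layer $k$ to layer $k+j$ is a tensor product of two factors.
One is a product of consecutive stages, and the other averages over at least $\min(\lfloor j/2\rfloor,m)$ bits.
Its columns therefore have squared norm at most $2^{-\lfloor j/2\rfloor}+1/K$.

Suppose that the perturbations have total variance at most $\varepsilon Kn$ in each layer up to a given one.
Summing over $j$ shows that the accumulated noise in that layer has total variance at most
\begin{equation}\label{eq:acc}
\varepsilon\,(4+2L/K)\,Kn .
\end{equation}
The same bound holds for the weighted sums formed in the next layer.

\medskip
\emph{Proof of Theorem~\ref{thm:upper}(a).}
Use one neuron for each node.
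Put $\varepsilon=2\sigma^2$, and let $K$ be the least power of two with $K\ge\max(2,16\sigma^2S^2L)$. Then
\begin{equation*}
\varepsilon\,(4+2L/K)\le8\sigma^2+\frac1{4S^2}\le\frac1{2S^2}<1 .
\end{equation*}
By induction over the layers, the internal states of each layer have total mean square at most $2Kn$, so its fresh noise has total variance at most $\varepsilon Kn$.
By Eq.~(\ref{eq:acc}), some copy ends with noise variance at most $n/(2S^2)$, and we read the output there.
Both targets have $\|F\|^2\ge n/2$, so Eq.~(\ref{eq:snr}) holds.
The network has $2L$ layers of at most $2Kn$ neurons. \hfill$\square$

\medskip
\emph{Time-independent recurrent weights.}
Let $L=\log_2n$.
Let $U$ apply the two-point Hadamard transform to the first index bit and then rotate the bits cyclically, so that $U^L=H$; this is Pease's constant geometry.\cite{Pea68}
Let $P$ average over the first bit of the copy index and then rotate those bits.
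Use $U\otimes P$ as recurrent matrix on $Kn$ neurons, and connect each neuron to its own input.
The fan-in is at most five.
The columns of $(U\otimes P)^j$ have squared norm $2^{-\min(j,m)}$, and $L+1\le2L$ steps are used.
The preceding proof therefore applies unchanged.

\medskip
\emph{Proof of Theorem~\ref{thm:upper}(b).}
Take the averaged network for $H$ with $L=\log_2n$, so that each node has two parents.
Put $r=d-1$. Below, $C$ denotes varying constants that depend only on $d$.
We replace each node by a \emph{cell} of at most $C$ neurons.
The value of the node is the sum of $r$ designated outputs of the cell, its \emph{parts}.

A cell starts from a list of $2r$ terms, namely the weighted parts of its two parents.
In the first layer it starts from two weighted inputs, padded with zeros.
Let $\Lambda$ be the sum of the norms of these terms.

To add two terms, apply Eq.~(\ref{eq:chain}) with $X$ equal to their sum.
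This takes $r$ neurons of fan-in at most $r+1=d$.
It returns a leading term $y_1$ of norm at most $2\|X\|$, and corrections $y_k=\eta_k-\eta_{k-1}$, $2\le k\le r$, of norm at most $2\sigma\|X\|$.
By Eq.~(\ref{eq:chainerr}), their total differs from $X$ by $\eta_r$, which has norm $\sigma^r\|X\|$.

In one \emph{round}, the cell adds the terms of its list one at a time.
It keeps the leading term as the running sum and puts all corrections on a new list.
The final running sum becomes the next part of the cell.
After $r$ rounds the remaining list is discarded.

All lists have length at most $C$.
By induction, the norms on the list produced in round $k$ sum to at most $C\sigma^k\Lambda$. Two facts follow.

(i) Every part except the first has norm at most $C\sigma\Lambda$.

(ii) The value of the cell equals the sum of its initial terms plus an error $\zeta$ with $\|\zeta\|\le C\sigma^r\Lambda$.

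Here $\zeta$ is the sum of the errors $\eta_r$ of all additions, minus the discarded corrections.
It is thus a linear combination of the variables $\eta_v$ of the cell's own neurons.
The errors of different cells are orthogonal to each other and to the inputs, so Eq.~(\ref{eq:acc}) applies to the values.

It remains to show that the parts do not grow from layer to layer.
Let $\mathcal P_l$ be the sum of the squared norms of all parts in layer $l$, and put $\mathcal P_0=Kn$.
Counting the inputs once for each copy, the weight matrix of every layer has columns of norm at most one.
The sum of $\Lambda^2$ over layer $l$ is therefore at most $2r\mathcal P_{l-1}$.

Assume that $\mathcal P_k\le8Kn$ for all $k<l$.
By (ii), Eq.~(\ref{eq:acc}) holds up to layer $l$ with $\varepsilon=C_1\sigma^{2r}$, where $C_1$ depends only on $d$.
If $\varepsilon(4+2L/K)\le1$, the values in layer $l$ have total mean square at most $2Kn$.
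The first part of a cell is its value minus the other parts, so (i) gives
\begin{equation*}
\mathcal P_l\le4Kn+C\sigma^2\mathcal P_{l-1}\le8Kn,
\end{equation*}
provided $C\sigma^2\le1/2$. This closes the induction.

As outputs we take the first parts of the last cells in one copy.
By (i) and Eq.~(\ref{eq:acc}), their total squared error, averaged over the copies, is at most
\begin{equation*}
Cn\,\big(\sigma^2+\sigma^{2r}L/K\big).
\end{equation*}
Let $K$ be the least power of two with $K\ge\max(2,C_2\sigma^{2r}S^2L)$.
Choose $C_2$ large and $c_d$ small, depending only on $d$.
For $2\le S\le c_d/\sigma$, both conditions of the induction then hold, and the best copy has error at most $n/S^2$.
The number of neurons is at most $CLKn$, as claimed. \hfill$\square$

\end{document}
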